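# Finitely Many Tries Suffice for Asymptotically I.I.D. Sampling from Noisy Likelihoods: A Sharp Threshold for Smooth Posteriors on a Box

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiple-try PMMH algorithm of Kamihigashi and Watanabe (2016) runs $I$ particle filters per draw, and its draws approach independence as $I\to\infty$. We show that a finite $I$ is enough if the same runs are processed differently, and we find the critical value. Suppose that the parameter posterior $\pi$ is positive and $s$-smooth on a $d$-dimensional box, that the proposal $q$ is positive and continuous, and that the unbiased likelihood estimate has a bounded moment of order $r>2$ and a continuous relative variance $v(\theta)$. If $d/(2s)+1/(r-1)<1$, then: (i) for $I>\sup\pi v/q$, one can turn $IJ$ runs into $J$ draws whose joint total variation distance from $J$ i.i.d. posterior draws tends to 0 as $J\to\infty$; (ii) for $I<\sup \pi v/q$, every method that sees only the likelihood estimates has distance tending to 1 along some vanishing perturbation of the model; and (iii) when parameter values may be chosen adaptively, the threshold is $\int\pi v$. The rate in (i) is minimax optimal up to a logarithmic factor. If $d/(2s)+1/(r-1)\ge1$, no finite $I$ works uniformly over such models. The construction is a rejection sampler whose acceptance probabilities may be negative or exceed 1.

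**Keywords:** multiple-try method; particle marginal Metropolis-Hastings; rejection sampling; effective sample size; Le Cam deficiency; state space models

## 1 Introduction

In many Bayesian problems the likelihood cannot be evaluated but can be estimated without bias. State space models are the leading example, with the estimate supplied by a particle filter. Pseudo-marginal algorithms (Andrieu and Roberts, 2009), including particle marginal Metropolis-Hastings (PMMH; Andrieu et al., 2010), turn such estimates into a Markov chain with the correct limit. The noise in the estimates causes rejections, and hence dependence between draws.

Kamihigashi and Watanabe (2016) proposed to remove this dependence by parallel computation. Their MTiPMMH algorithm combines PMMH with the multiple-try method (Liu et al., 2000). Each iteration takes $I$ parameter values from an independent proposal $q$ and runs a filter at each. They prove that rejections and autocorrelations of bounded parameters disappear as $I\to\infty$, for any number $K$ of state particles. In their parallel implementation, all $IJ$ runs for $J$ iterations are made first and are converted into draws afterwards. This separation suggests a question: if the conversion is done in the best possible way, how many runs does one i.i.d. draw cost?

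We call $J$ draws asymptotically i.i.d. if their *joint* law approaches $\pi^{\otimes J}$ in total variation. Axelrod et al. (2020) use the same criterion for sample amplification. Every confidence statement that is valid for i.i.d. draws is then asymptotically valid for the output. By this standard MTiPMMH needs $I/J^2\to\infty$ (Proposition 2.1).

Other methods do better, but their guarantees do not give a bounded cost per draw when the estimates are unbounded. Yang and Liu (2021) and Pozza and Zanella (2024) establish limits on the gain from multiple tries in a Markov chain. Block and Polyanskiy (2023) and Shin et al. (2026) study the selection of one approximate draw from a pool of proposals. With unbounded weights, the required pool grows as the tolerance shrinks, and therefore grows with $J$. Rejection sampling and Bernoulli races (Dughmi et al., 2017) are exact, but they need an upper bound on the estimates and their cost is proportional to it. Adaptive rejection sampling (Achdou et al., 2018) uses exact density values. Chen et al. (2026) treat log-concave targets with stochastic queries, with cost bounds that also grow with the accuracy.

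In this paper we answer the question for smooth positive posteriors on a box. Let $v(\theta)$ be the relative variance of the likelihood estimate. Under a condition linking smoothness to the number of finite moments, and for continuous $q$ and $v$, the critical number of tries per draw is
$$
I_q=\sup_\theta\frac{\pi(\theta)v(\theta)}{q(\theta)}.
$$
Above it, an explicit algorithm has joint error tending to 0. Below it, the locally worst-case error of every algorithm that uses the filter as a black box tends to 1. With adaptive choice of parameter values the critical number is $\int\pi v$, and one pilot run is enough to attain it. We also show that the condition on smoothness and moments cannot be weakened, and that our error rate is optimal up to a logarithmic factor.

A variance comparison explains the threshold. In an i.i.d. sample, the number of draws in a small region $A$ has mean and variance close to $J\pi(A)$. The $IJq(A)$ runs in $A$ estimate this mean with variance close to $(J\pi(A))^2v/(IJq(A))$. When $I>\pi v/q$, the estimation error is small enough to serve as part of the fluctuation that an i.i.d. sample must have anyway. The difficulty is to supply exactly the missing fluctuation, in a growing number of regions at once, without knowing the law of the noise. We do so by carrying out rejection sampling formally, with acceptance probabilities outside $[0,1]$. Our key lemma shows that the resulting signed law of the counts has exponentially small negative mass whenever the variance comparison is favorable.

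Several ingredients have precedents. Variance ratios underlie the effective sample size of Kong (1992) and the optimal noisy importance sampling proposals of Llorente et al. (2022), both of which concern the estimation of integrals. Our error criterion is a Le Cam deficiency. In regular parametric models, comparing experiments through their information is classical (Le Cam and Yang, 2000). The boundary $s=d/2$, which our condition approaches as $r\to\infty$, is familiar from asymptotic equivalence (Nussbaum, 1996; Reiß, 2008). Sampling from the positive part of a signed kernel is used by Lou et al. (2024) for location models with known noise. The unbiasedness of our signed law is the identity behind the Poisson estimator (e.g., Beskos et al., 2006). Our lower bounds compare decision problems on random sign patterns, a strategy used by Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). To our knowledge, the positivity lemma and the resulting sampling thresholds are new.

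Section 2 sets up the problem. Section 3 presents the algorithm and the main results for general static targets. Section 4 applies them to state space models, Section 5 gives examples, and Section 6 discusses their scope. The longer proofs are in the appendices.

## 2 Preliminaries

We write $[m:n]=\{m,\dots,n\}$, $a\wedge b=\min\{a,b\}$, and $a_\pm=\max\{\pm a,0\}$. The Euclidean norm is $|\cdot|$, the vector of ones is $\mathbf 1$, and $\preceq$ is the order on symmetric matrices. Total variation distance takes values in $[0,1]$. All functions are Borel measurable. The parameter space is $\Theta=[0,1]^d$, to which any compact box can be rescaled.

### 2.1 State Space Models and the MTiPMMH Algorithm

Consider a model with prior $p(\theta)$, state densities $p(x_1|\theta)$ and $p(x_t|x_{t-1},\theta)$, observation density $p(y_t|x_t,\theta)$, and fixed data $y_{1:T}$. A particle filter with $K$ particles, multinomial resampling, and incremental weights $w_t^k$ returns
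$$
H=p(\theta)\prod_{t=1}^T\Big(K^{-1}\sum_{k=1}^Kw_t^k\Big). \tag{1}
$$
For every $K\ge1$, the mean of $H$ is $p(\theta)p(y_{1:T}|\theta)$ (Del Moral, 2004, Proposition 7.4.1).

At iteration $j$, MTiPMMH generates $I$ independent pairs $(\theta^i,H^i)$ with $\theta^i\sim q$. It computes the weights $H^i/q(\theta^i)$ and their average $w_j^*$, and selects a candidate in proportion to the weights. For $j\ge2$ the candidate is accepted with probability $1\wedge(w_j^*/w_{j-1})$, where $w_{j-1}$ is the average stored at the latest acceptance. The first candidate is always accepted.

### 2.2 Noisy Targets and Samplers

A *noisy target* is a Markov kernel $P=(P_\theta)$ from $\Theta$ to $[0,\infty)$. A *try* at $\theta$ returns a fresh variable $H\sim P_\theta$. Define
$$
g(\theta)=E_\theta H,\qquad Z=\int g,\qquad \pi=g/Z,\qquad v(\theta)=\frac{\operatorname{Var}_\theta H}{g(\theta)^2}.
$$

For real $I>0$, an *$(I,J)$-sampler* makes $\lfloor IJ\rfloor$ tries $(\theta^i,H^i)$ and returns $\theta_{1:J}\in\Theta^J$. Each $\theta^i$ is a function of the earlier tries and of auxiliary randomness. The output is a function of all the tries and the auxiliary randomness. The sampler has no other access to $P$. We call it a *$q$-sampler* if the $\theta^i$ are drawn in advance, independently, from $q$. The *error* of a sampler $\mathcal S$ is
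$$
\Delta(\mathcal S,P)=\big\|\operatorname{Law}(\theta_{1:J})-\pi^{\otimes J}\big\|_{TV}.
$$
MTiPMMH is a $q$-sampler.

**Proposition 2.1.** *Suppose that $H/q(\theta)$, with $\theta\sim q$, is positive and has finite nonzero variance. Then there is $c>0$ such that, for all $I,J\in\mathbb N$, the error of MTiPMMH is at least $1-(1-c/\sqrt I)^{\lfloor J/2\rfloor}$.*

*Proof.* A rejection produces a repeated value, which has probability 0 under $\pi^{\otimes J}$. The probability of no rejection is
$$
E\prod_{j=2}^J\big[1\wedge (w_j^*/w_{j-1}^*)\big]\le\big[1-E(1-w_2^*/w_1^*)_+\big]^{\lfloor J/2\rfloor},
$$
as is seen by keeping only the even $j$. The last expectation is positive for each $I$, and is at least $c/\sqrt I$ for large $I$ by the central limit theorem. □

## 3 A Multiple-Try Sampler Based on Signed Thinning

Fix $s>0$, $r>2$, and $B>1$. Let $\|g\|_{C^s}$ be the maximum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder seminorms, with exponent $s-\lceil s\rceil+1$, of the derivatives of that order. The following assumption holds throughout this section.

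**Assumption 3.1.** The proposal density satisfies $1/B\le q\le B$. The noisy target belongs to the class $\mathcal M$ defined by
$$
\|g\|_{C^s}<B,\qquad \inf g>1/B,\qquad \sup_\theta E_\theta H^r<B.
$$

Only the mean of $P_\theta$ is required to be smooth in $\theta$. Define
$$
I_q(P)=\sup_\theta\frac{\pi v}{q},\qquad I_*(P)=\int\pi v,\qquad
\beta=\frac d{2s}+\frac1{r-1},\qquad e_J=J^{-\frac{1-\beta}{2\beta}}(\log J)^{1/\beta}.
$$
Note that $I_*\le I_q$, and that $e_J\to0$ exactly when $\beta<1$.

We first explain how to generate counts. Suppose that item $i$ independently produces one point of type $l\in[1:R]$ with probability $a_{il}$, and otherwise produces nothing. Add independent Poisson counts with mean vector $a_0$. The total counts have generating function
$$
F(z)=e^{a_0\cdot(z-\mathbf 1)}\prod_{i=1}^n\big(1+a_i\cdot(z-\mathbf 1)\big)=\sum_{k\in\mathbb N_0^R}f_kz^k. \tag{2}
$$
The coefficients $f_k$ are defined, and sum to 1, for arbitrary real vectors $a_0,\dots,a_n$. Algorithm 1 uses them even when the $a_{il}$ are not probabilities.

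> **Algorithm 1: ST$(\lambda,a_0,a_{1:n})$ (Signed Thinning)**
>
> 1. Compute $f_k$ in (2) for $k\in\mathcal K=\{k\in\mathbb N_0^R:\max_lk_l\le3\lambda\}$.
> 2. Draw $k\in\mathcal K$ with probability proportional to $(f_k)_+$. If all these numbers vanish, set $k=0$.
>
> **output:** $k$

**Theorem 3.1.** *For $R\in\mathbb N$ and $\eta\in(0,1/2]$ there are $c,C>0$ with the following property. Let $\tau\ge1$, $\lambda\ge\tau^2$, and $a_0\in\mathbb R^R$. Let $\nu$ be a finite measure on $\{a\in\mathbb R^R:|a|\le\tau\}$ such that*
$$
\mu:=a_0+\int a\,d\nu\in[\lambda,2\lambda]^R,\qquad \int aa^\top d\nu\preceq(1-\eta)\lambda\,\mathrm{Id}. \tag{3}
$$
*If $a_{1:n}$ are the points of a Poisson process with intensity $\nu$, then the output of Algorithm 1 is within total variation distance $C\lambda^Re^{-c\lambda/\tau^2}$ of independent Poisson variables with means $\mu_1,\dots,\mu_R$.*

*Proof.* See Appendix A. □

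To turn counts into parameter values, we represent local polynomials as mixtures of fixed densities, with almost no increase in variance. Let $\mathcal P$ be the space of polynomials on $[0,1]^d$ of degree at most $\lceil s\rceil$ in each variable. Let $\Pi$ be the $L^2$ projection onto $\mathcal P$.

**Lemma 3.1.** *For every $\eta>0$ there are $R\in\mathbb N$, probability densities $\chi_{1:R}$ on $[0,1]^d$, and $\kappa=(\kappa_1,\dots,\kappa_R)\in\mathcal P^R$ such that, for all $f\in L^2$ and $x\in\mathbb R^R$,*
$$
\Pi f=\sum_l\Big(\int f\kappa_l\Big)\chi_l,\qquad \int\kappa_l=\frac1R,\qquad \int(x\cdot\kappa)^2\le\frac{1+\eta}R|x|^2. \tag{4}
$$

*Proof.* Take $L\ge\lceil s\rceil$ and $R=(L+1)^d$, and index by $l\in[0:L]^d$. Let $\chi_l$ be the product of the $\mathrm{Beta}(l_j+1,L-l_j+1)$ densities. Each $Q\in\mathcal P$ has a unique Bernstein expansion $Q=R^{-1}\sum_lc_l(Q)\chi_l$.

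In one variable, the monomial of degree $j$ has $c_l=\binom lj/\binom Lj$. Hence $\max_l|c_l(Q)-Q(l/L)|\to0$ and $R^{-1}\sum_lc_l(Q)^2\to\int Q^2$ as $L\to\infty$. Since $\mathcal P$ is finite dimensional, we can fix $L$ with $R^{-1}\sum_lc_l(Q)^2\le(1+\eta)\int Q^2$ for all $Q\in\mathcal P$.

Define $\kappa_l\in\mathcal P$ by $\int\kappa_lQ=c_l(Q)/R$ for all $Q\in\mathcal P$. Taking $Q=\Pi f$ and $Q=1$ gives the two identities. For $Q=x\cdot\kappa$ we have $\int Q^2=R^{-1}\sum_lx_lc_l(Q)$, and Cauchy–Schwarz gives the inequality. □

Given a margin $\varepsilon\in(0,1/2]$, put $\eta=\varepsilon/8$ and take $R,\chi,\kappa$ from Lemma 3.1. Set
$$
\delta=\Big(\frac{\log^2J}J\Big)^{1/(2\beta)},\qquad D=\lceil\delta^{-1/s}\rceil^d,\qquad \tau=\delta^{-1/(r-1)}. \tag{5}
$$
Divide $\Theta$ into $D$ equal cubic cells. For a cell $A$, let $u_A$ be the translation and dilation that maps $A$ onto $[0,1]^d$.

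> **Algorithm 2: MTST$(q,I,J,\varepsilon)$ (Multiple-Try Signed Thinning)**
>
> 1. For $i=1:\lfloor IJ\rfloor$, in parallel, draw $\theta^i\sim q$ and $H^i\sim P_{\theta^i}$.
> 2. Set $N_0=\lfloor\eta IJ\rfloor$ and $N=(1-2\eta)IJ$. Draw $n\sim\mathrm{Poisson}(N)$.
> 3. For each cell $A$, set $\hat g_A=\dfrac D{N_0}\displaystyle\sum_{i\le N_0}1\{\theta^i\in A\}\frac{H^i\wedge\tau}{q(\theta^i)}$.
> 4. Set $\hat Z=D^{-1}\sum_A\hat g_A$, $\Gamma=(1+\eta)J/\hat Z$, and $b_A=\Gamma\hat g_A/(DR)$.
> 5. For each cell $A$:
>    - for each $i\in[N_0+1:N_0+n]$ with $\theta^i\in A$, set $a_i=\dfrac{\Gamma\,[(H^i\wedge\tau)-\hat g_A]}{Nq(\theta^i)}\,\kappa(u_A\theta^i)$;
>    - draw $k$ from ST$((1-\eta)b_A,\ b_A\mathbf 1,\ \{a_i\})$;
>    - for each $l$, draw $k_l$ independent points from $\chi_l$ and map them into $A$ by $u_A^{-1}$.
> 6. Draw $\theta_{1:J}$ uniformly without replacement from all the points generated in line 5.
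>
> **output:** $\theta_{1:J}$ (arbitrary if some line cannot be carried out)

Line 1 makes the same runs as the parallel version of MTiPMMH. The algorithm does not use $Z$ or an upper bound on $H$.

**Theorem 3.2.** *Suppose that $\beta<1$. There is a constant $C$, depending only on $d,s,r,B,I,\varepsilon$, such that for all $J\ge3$ the error of Algorithm 2 is at most $Ce_J$ whenever $I_q(P)\le(1-\varepsilon)I$.*

*Proof.* See Appendix B. □

In an infinite run, the draws can be made to coincide with an i.i.d. sequence after a finite time.

**Corollary 3.1.** *Suppose that $\beta<1$ and $I\in\mathbb N$. There is an algorithm that makes $I$ tries from $q$ and returns one value $\theta_j$ at each iteration, with the following property. If $I_q(P)\le(1-\varepsilon)I$, its output can be coupled with i.i.d. draws $\theta_j^\circ\sim\pi$ so that, for $j\ge3$,*
$$
\Pr\{\theta_i=\theta_i^\circ\text{ for all }i\ge j\}\ge1-Ce_j.
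$$

*Proof.* See Appendix C. □

A sampler tailored to a single $P$ needs no tries at all, so optimality must refer to a neighborhood of $P$. We write $P^J\to P$ if $P^J\in\mathcal M$ and $(dP^J_\theta/dP_\theta)(h)\to1$ uniformly in $(\theta,h)$. The corresponding means and relative variances then converge uniformly. In particular, if $\beta<1$ and $I>I_q(P)$, Algorithm 2 with small $\varepsilon$ has vanishing error along every such sequence. A pilot run lowers the requirement from $I_q$ to $I_*$.

**Corollary 3.2.** *Suppose that $\beta<1$. For given $I$ and $\varepsilon$ there are $(I,J)$-samplers $\mathcal S_J$, making their tries in two parallel rounds, with the following property. If $v$ is continuous and $I_*(P)\le(1-\varepsilon)I$, then $\Delta(\mathcal S_J,P^J)=O(e_J)$ for every sequence $P^J\to P$.*

*Proof.* See Appendix C. □

Both thresholds are sharp, even for samplers designed with knowledge of the limit $P$.

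**Theorem 3.3.** *Let $P\in\mathcal M$ have continuous $v$, and let $\mathcal S_J$ be $(I,J)$-samplers. Suppose either that*

*(a) $q$ is continuous, the $\mathcal S_J$ are $q$-samplers, and $I<I_q(P)$; or that*

*(b) $I<I_*(P)$.*

*Then there is a sequence $P^J\to P$ such that $\Delta(\mathcal S_J,P^J)\to1$.*

*Proof.* See Appendix D. □

The last result of this section shows that the condition $\beta<1$ and the power of $J$ in $e_J$ cannot be improved, even when the variance is arbitrarily small.

**Theorem 3.4.** *For every $I>0$ there is $c>0$ with the following property. Given $v_0>0$, for all sufficiently large $J$ and every $(I,J)$-sampler $\mathcal S$, there is $P\in\mathcal M$ with $\sup v\le v_0$ and*
$$
\Delta(\mathcal S,P)\ge c\,\big(1\wedge J^{-(1-\beta)/(2\beta)}\big).
$$

*Proof.* See Appendix E. □

## 4 Application to State Space Models

We return to Subsection 2.1 and let $P_\theta$ be the law of (1). We write $v_K$ for its relative variance.

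**Assumption 4.1.** The prior, the model densities, the proposal densities of the filter, and $q$ are positive and continuous in $\theta\in\Theta$. The function $p(\theta)p(y_{1:T}|\theta)$ has finite $C^s$ norm. Each incremental weight has conditional $r$th moment at most some constant $b$, whatever the values of $\theta$ and the parent particle. Finally, $d/(2s)+1/(r-1)<1$.

**Theorem 4.1.** *Under Assumption 4.1, for every $K\ge1$, Theorems 3.2 and 3.3 and Corollaries 3.1 and 3.2 apply to $\pi=p(\theta|y_{1:T})$, with the finite thresholds*
$$
I_q=\max_\theta\frac{p(\theta|y_{1:T})\,v_K(\theta)}{q(\theta)},\qquad I_*=E[v_K(\theta)\mid y_{1:T}].
$$
*If the incremental weights are uniformly bounded, both thresholds are $O(1/K)$.*

*Proof.* By Jensen's inequality, each average in (1) has conditional $r$th moment at most $b$. Thus $E_\theta H^r\le b^T\max_\theta p(\theta)^r$, and Assumption 3.1 holds for some $B$.

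For fixed particles and ancestor indices, both their joint density and $H$ are continuous in $\theta$. By Scheffé's lemma and bounded convergence, $E_\theta(H^2\wedge M)$ is continuous for each $M$. It converges uniformly to $E_\theta H^2$ as $M\to\infty$, since $r>2$. Hence $v_K$ is continuous.

The conditional mean of $H$ given the particle system through time $t$ is
$$
p(\theta)\prod_{u<t}\Big(K^{-1}\sum_kw_u^k\Big)\cdot K^{-1}\sum_kw_t^k\,p(y_{t+1:T}|x_t^k,\theta).
$$
With bounded weights, each increment of this martingale is a bounded factor times a centered average of $K$ conditionally independent bounded variables. Hence $\operatorname{Var}_\theta H=O(1/K)$ uniformly in $\theta$. □

## 5 Examples

### 5.1 Log-Normal Noise

A standard idealization of particle filter noise takes $\log H$ to be normal with a variance $\sigma^2$ that does not depend on $\theta$ (Pitt et al., 2012). The estimate is unbounded, so ordinary rejection sampling is unavailable. All its moments are finite, so our results apply whenever $g$ is positive and $s>d/2$. They give
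$$
I_*=e^{\sigma^2}-1.
$$
At $\sigma=1$, an asymptotically i.i.d. draw costs $e-1\approx1.72$ runs, so two threads suffice. If $\sigma^2<\log2$, one can obtain more draws than there are runs.

### 5.2 A Stochastic Volatility Model

Kamihigashi and Watanabe (2016) use the model $x_t=\gamma x_{t-1}+\sigma_x\eta_t$, $y_t=\sigma_ye^{x_t}\epsilon_t$, where $x_1$, $\eta_t$, and $\epsilon_t$ are standard normal. Restrict their prior to a compact box in $(-1,1)\times(0,\infty)^2$, use the bootstrap filter, and suppose that no $y_t$ is 0.

The weights are bounded by $m_t=\max_xp(y_t|x,\theta)$, which is finite and does not depend on $\theta$. After $\log\sigma_y$ is absorbed into the state, the likelihood is the integral of a fixed bounded function against a Gaussian density with smooth mean and covariance. Thus Assumption 4.1 holds with arbitrarily large $s$ and $r$, for any positive continuous $q$. For large enough $K$, one run per draw suffices, and the error can be made to decay at any prescribed polynomial rate in $J$.

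Ordinary rejection sampling with these estimates gains nothing from increasing $K$. All particles can fall near the maximizers, so the essential supremum of $H$ is $p(\theta)\prod_tm_t$ for every $K$.

## 6 Discussion

For smooth positive posteriors on a box, the limit $I\to\infty$ is not needed to obtain asymptotically i.i.d. draws. Under our assumptions, $N$ well-placed likelihood estimates are worth about $N/\int\pi v$ such draws and no more. This gives an effective sample size that refers to the joint law of the output.

The results have several limits. They concern the static parameter and not the state trajectory. They count filter runs and are asymptotic in $J$, with constants that may be large when $d$ is large or the posterior is concentrated. When the estimates in line 3 of Algorithm 2 are accurate, the remaining arithmetic is polynomial in $J$, but the exponent grows with $R$. We have not tested the algorithm numerically and do not claim a practical speedup. The lower bounds do not cover methods that inspect the particles or otherwise exploit the structure of the model. We also leave open what happens when $I$ equals the threshold.

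## Appendix A Proof of Theorem 3.1

In this appendix, constants depend only on $R$ and $\eta$, and $\pi$ is the circle constant. For $F$ in (2), write
$$
m=a_0+\sum_{i=1}^na_i,\qquad S=\sum_{i=1}^na_ia_i^\top.
$$

### A.1 Preliminary Lemmas

**Lemma A.1.** *If $S\preceq\operatorname{diag}(m)-b\,\mathrm{Id}$, then for all $z\in\mathbb C^R$,*
$$
|F(z)|^2\le\exp\Big(\sum_lm_l(|z_l|^2-1)-b|z-\mathbf 1|^2\Big).
$$

*Proof.* Put $\zeta=z-\mathbf 1$. Since $|1+w|^2\le\exp(2\operatorname{Re}w+|w|^2)$ for complex $w$, we have $|F(z)|^2\le\exp(2m\cdot\operatorname{Re}\zeta+\zeta^*S\zeta)$. Now use $2\operatorname{Re}\zeta_l+|\zeta_l|^2=|z_l|^2-1$. □

**Lemma A.2.** *There are $c,C>0$ with the following property. Suppose that $\tau\ge1$, $\lambda\ge C\tau^2$, $|a_i|\le\tau$ for $i\ge1$, $m\in[\lambda,4\lambda]^R$, and $S\preceq(1-\eta)\lambda\,\mathrm{Id}$. Then*
$$
\sum_k(f_k)_-\le C\tau^Re^{-c\lambda/\tau^2}.
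$$

*Proof.* Set $\alpha=\eta/10$ and $\omega=\alpha\eta/2$. Then
$$
\Big(\frac{1+\alpha}{1-\alpha}\Big)^2(1-\eta)\le1-\eta/2. \tag{6}
$$
We use the saddle point method to show that $f_k>0$ when $|k-m|\le\omega\lambda/\tau$. We then bound the other coefficients.

*Step 1: a saddle point.* Fix $k\in\mathbb N_0^R$ with $|k-m|\le\omega\lambda/\tau$. For real $x$ with $|x|\le\alpha/\tau$, put
$$
S(x)=\sum_{i\ge1}\frac{a_ia_i^\top}{1+a_i\cdot x},\qquad
\Phi(x)=\operatorname{diag}(m)^{-1}\big[k-m+\operatorname{diag}(\mathbf 1+x)S(x)x\big].
$$
We have $|a_i\cdot x|\le\alpha$, so (6) gives $|\Phi(x)|\le\omega/\tau+(1-\eta/2)\alpha/\tau=\alpha/\tau$. By Brouwer's theorem, $\Phi$ has a fixed point $x$ in this ball.

Let $\varrho=\mathbf 1+x$. Its coordinates are positive, and $F(\varrho)>0$. The function $\tilde F(z)=F(\operatorname{diag}(\varrho)z)/F(\varrho)$ has the form (2), with
$$
\tilde a_0=\operatorname{diag}(\varrho)a_0,\qquad \tilde a_i=\frac{\operatorname{diag}(\varrho)a_i}{1+a_i\cdot x}.
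$$
Its $k$th coefficient $\tilde f_k$ has the same sign as $f_k$. The fixed point equation gives
$$
\tilde m=\operatorname{diag}(\varrho)(m-S(x)x)=k.
$$
Moreover, $|\tilde a_i|\le2\tau$ for $i\ge1$, $\tilde S\preceq(1-\eta/2)\lambda\,\mathrm{Id}$ by (6), and $(1-\eta/4)\lambda\le k_l\le5\lambda$.

*Step 2: positivity.* Write $e^{\mathrm it}=(e^{\mathrm it_l})_l$ and $G(t)=\tilde F(e^{\mathrm it})e^{-\mathrm ik\cdot t}$. Then
$$
\tilde f_k=(2\pi)^{-R}\int_{[-\pi,\pi]^R}\operatorname{Re}G(t)\,dt.
$$
Lemma A.1 with $b=\eta\lambda/4$ gives $|G(t)|\le e^{-c\lambda|t|^2}$ on the whole domain.

For $|t|\le1/(4\tau)$ and $\zeta=e^{\mathrm it}-\mathbf 1$, we have $|\tilde a_i\cdot\zeta|\le1/2$ for $i\ge1$ and $\sum_{i\ge1}|\tilde a_i\cdot\zeta|^3\le2\tau\lambda|t|^3$. Expanding the logarithm of each factor yields
$$
G(t)=\exp\Big(-\tfrac12t^\top(\operatorname{diag}(k)-\tilde S)t+O(\tau\lambda|t|^3)\Big).
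$$
Choose $c_1\le1/4$ so that the remainder has modulus at most 1 for $|t|\le c_1(\tau\lambda)^{-1/3}$. This ball lies in $\{|t|\le1/(4\tau)\}$ because $\lambda\ge\tau^2$. On it, $\operatorname{Re}G(t)\ge e^{-1}\cos(1)\,e^{-5\lambda|t|^2/2}$. With $u_0=c_1(\lambda/\tau^2)^{1/6}$, the substitution $u=\sqrt\lambda\,t$ gives
$$
(2\pi)^R\lambda^{R/2}\tilde f_k\ge e^{-1}\cos(1)\int_{|u|\le u_0}e^{-5|u|^2/2}du-\int_{|u|>u_0}e^{-c|u|^2}du.
$$
The right-hand side is positive once $\lambda/\tau^2$ exceeds a constant.

*Step 3: the other coefficients.* Let $y\in\mathbb R^R$ with $|y|\le1/2$. Apply Cauchy's estimate on $|z_l|=e^{y_l}$, together with Lemma A.1 for $b=0$. Since $(e^{2y_l}-1)/2\le y_l+2y_l^2$, we obtain
$$
|f_k|\le\exp\big(-(k-m)\cdot y+8\lambda|y|^2\big).
$$
If $|k-m|>\omega\lambda/\tau$, take $y$ in the direction of $k-m$ with length $\omega/(16\tau)$. Then
$$
|f_k|\le e^{-\omega|k-m|/(32\tau)}\le e^{-\omega^2\lambda/(64\tau^2)}\,e^{-\omega|k-m|/(64\tau)}.
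$$
The last factor sums over $k$ to at most $C\tau^R$. □

### A.2 Completing the Proof of Theorem 3.1

For bounded complex $\phi$, a Poisson process satisfies $E\prod_i(1+\phi(a_i))=\exp\int\phi\,d\nu$. On the torus $|z_l|=1$, with $\zeta=z-\mathbf 1$, this gives
$$
EF(z)=e^{\mu\cdot\zeta},\qquad E|F(z)|^2=\exp\Big(-\sum_l\mu_l|\zeta_l|^2+\int|a\cdot\zeta|^2d\nu\Big)\le1,
$$
where the inequality uses (3). Hence $Ef_k=Q(k)$, where $Q$ is the desired product Poisson law. By Parseval's identity, $E\sum_kf_k^2\le1$.

Let $\mathcal G$ be the event that each coordinate of $m-\mu$ is at most $\eta\lambda/4$ in absolute value and each entry of $S-\int aa^\top d\nu$ is at most $\eta\lambda/(4R)$ in absolute value. Bernstein's inequality for Poisson sums states that, for bounded real $\phi$,
$$
\Pr\Big\{\Big|\sum_i\phi(a_i)-\int\phi\,d\nu\Big|>u\Big\}\le2\exp\Big(-\frac{u^2}{2\int\phi^2d\nu+2u\|\phi\|_\infty/3}\Big).
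$$
Each coordinate of $a$, and each product of two coordinates, has $\|\phi\|_\infty\le\tau^2$ and $\int\phi^2d\nu\le\tau^2\lambda$. Thus $\Pr(\mathcal G^c)\le Ce^{-c\lambda/\tau^2}$.

We may assume that $\lambda/\tau^2$ is large, since otherwise the theorem holds by enlarging $C$. On $\mathcal G$, Lemma A.2 applies with $(1-\eta/4)\lambda$ and $\eta/2$ in place of $\lambda$ and $\eta$. So the negative mass $b=\sum_k(f_k)_-$ is at most $C\tau^Re^{-c\lambda/\tau^2}$ on $\mathcal G$.

Let $\hat f_k$ be the output probabilities given $a_{1:n}$. Since $\sum_k(f_k)_+=1+b$, we have $\hat f_k\ge(f_k)_+/(1+b)$ on $\mathcal K$. Hence $\sum_{\mathcal K}(f_k-\hat f_k)_+\le b$. On $\mathcal G^c$ we bound this sum by $\sum_{\mathcal K}|f_k|$ instead and use Cauchy–Schwarz. The total variation distance is therefore
$$
\sum_k\big(Q(k)-E\hat f_k\big)_+\le Q(\mathcal K^c)+C\tau^Re^{-c\lambda/\tau^2}+\big(|\mathcal K|\Pr(\mathcal G^c)\big)^{1/2}.
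$$
Finally, $Q(\mathcal K^c)\le Re^{-c\lambda}$ and $|\mathcal K|\le(4\lambda)^R$. □

## Appendix B Proof of Theorem 3.2

All constants and $o(1)$ terms below are uniform over the admissible $P$ and $q$. It suffices to consider large $J$. By (5),
$$
J/D\asymp\tau^2\log^2J. \tag{7}
$$
We analyze the algorithm with an unlimited supply of tries. This changes the error by at most $\Pr\{N_0+n>\lfloor IJ\rfloor\}\le e^{-cJ}$.

*Step 1: bias.* Let $g_\tau(\theta)=E_\theta(H\wedge\tau)$. Then $0\le g-g_\tau\le B\tau^{1-r}=B\delta$. On each cell $A$, define $\tilde g=[\Pi(g_\tau\circ u_A^{-1})]\circ u_A$. The operator $\Pi$ is bounded in the sup norm and fixes the Taylor polynomials of $g\circ u_A^{-1}$ of order $\lceil s\rceil-1$. Hence
$$
\|\tilde g-g\|_\infty\le C(D^{-s/d}+\delta)\le C\delta. \tag{8}
$$

*Step 2: the preliminary estimates.* The variable $\hat g_A$ is an average of $N_0$ independent terms. These have mean $D\int_Ag_\tau$, are bounded by $CD\tau$, and have second moment at most $CD\tau$. By Bernstein's inequality and (7), all the $\hat g_A$ are within $1/\log J$ of their means, except with probability $2De^{-c\tau}$.

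From now on we condition on a realization of the first $N_0$ tries for which this holds. Then $\hat g_A=(1+o(1))g(\theta)$ uniformly in $A$ and $\theta\in A$, and $\hat Z=(1+o(1))Z$.

*Step 3: the counts.* The next $n$ tries form a Poisson process with intensity $Nq(\theta)d\theta\,P_\theta(dh)$. Thus the vectors $a_i$ in different cells form independent Poisson processes. Fix $A$ and let $\nu$ be the corresponding intensity. Since $\Gamma/N\le C$, we have $|a_i|\le C\tau$. Since $\int\kappa_l=1/R$,
$$
\mu_l=b_A+\Gamma\int_A(g_\tau-\hat g_A)\,\kappa_l\circ u_A=\Gamma\int_Ag_\tau\,\kappa_l\circ u_A=(1+o(1))b_A. \tag{9}
$$

Truncation does not increase variance, so
$$
E_\theta[(H\wedge\tau)-\hat g_A]^2\le g(\theta)^2v(\theta)+o(1)\qquad(\theta\in A).
$$
By hypothesis, $g^2v/q\le(1-\varepsilon)IZg$. For a unit vector $x$, the inequality in (4) therefore gives
$$
\begin{aligned}
\int(x\cdot a)^2d\nu&=\frac{\Gamma^2}N\int_A\frac{E_\theta[(H\wedge\tau)-\hat g_A]^2}{q(\theta)}\,\big(x\cdot\kappa(u_A\theta)\big)^2d\theta\\
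&\le(1+o(1))\frac{\Gamma^2}N(1-\varepsilon)I\hat Z\hat g_A\frac{1+\eta}{DR}\\
&=(1+o(1))\frac{(1-\varepsilon)(1+\eta)^2}{1-2\eta}\,b_A.
\end{aligned}
$$
Since $\varepsilon=8\eta$, this is at most $(1-\eta)^2b_A$ for large $J$.

Hence (3) holds with $\lambda=(1-\eta)b_A\asymp J/D$. Apply Theorem 3.1, with $C\tau$ in place of $\tau$, in every cell. By (7), all the counts can be replaced by independent Poisson counts with means (9), at a total variation cost of at most $CDJ^Re^{-c\log^2J}$.

*Step 4: the draws.* After this replacement, (4) and (9) show that the points generated in line 5 form a Poisson process with intensity $\Gamma\tilde g$. Their expected number is $(1+\eta+o(1))J$, so there are at least $J$ of them except with probability $e^{-cJ}$. On that event the output is i.i.d. with density $\tilde\pi=\tilde g/\int\tilde g$. This density does not depend on the first $N_0$ tries.

By (8), $\mathrm{KL}(\tilde\pi\|\pi)\le\int(\tilde\pi-\pi)^2/\pi\le C\delta^2$. Pinsker's inequality gives
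$$
\|\tilde\pi^{\otimes J}-\pi^{\otimes J}\|_{TV}\le C\sqrt J\,\delta=Ce_J.
$$
All the other error terms decay faster than every power of $J$. □

## Appendix C Proofs of Corollaries 3.1 and 3.2

*Proof of Corollary 3.1.* Divide the iterations into consecutive blocks of lengths $J_n=\lceil(1+\varepsilon/4)^n\rceil$. Put $I'=(1-\varepsilon/2)I$. Then $I_q(P)\le(1-\varepsilon/2)I'$, and $I'J_{n+1}\le IJ_n$ for large $n$. For such $n$, pass the tries of block $n$ to MTST$(q,I',J_{n+1},\varepsilon/2)$ and release its output during block $n+1$. Earlier outputs are fixed arbitrarily.

The output blocks are independent. Couple each of them maximally, and independently of the others, with an i.i.d. block. The block containing $j$ has length at least $cj$. By Theorem 3.2, the failure probabilities of this block and all later blocks sum to at most $Ce_j$. □

*Proof of Corollary 3.2.* Let $\eta=\varepsilon/8$, and write $\pi^J,v^J$ for the quantities associated with $P^J$. Divide $\Theta$ into $\lceil\log J\rceil^d$ equal cubes. At each center make $\lceil\log^2J\rceil$ groups of $\lceil\sqrt J\rceil$ tries, which is $o(J)$ tries in total. Let $\hat m_1$ and $\hat m_2$ be the piecewise constant functions given by the medians of the group means of $H$ and $H^2$. Put
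$$
\hat w=\frac{(\hat m_2-\hat m_1^2)_+}{\hat m_1\int\hat m_1},\qquad \hat q\propto\hat w+\eta I,
$$
with $\hat q$ uniform if this is undefined. In the second round run MTST$(\hat q,(1-\eta)I,J,\varepsilon/2)$. For the finitely many $J$ at which this exceeds the budget, return an arbitrary output.

Fix $u>0$. Since $r>2$, the weak law of large numbers for $H$ and $H^2$ holds uniformly over $\mathcal M$. So for large $J$, each group mean is within $u$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, all the medians are within $u$ of these expectations except with probability $e^{-c\log^2J}$.

Take $u$ small. On this event, continuity of $g$ and $v$ and the convergence $P^J\to P$ give $\|\hat w-\pi^Jv^J\|_\infty\le\eta I$ for large $J$. Then $\hat q$ lies between two positive constants, and
$$
I_{\hat q}(P^J)\le\int(\hat w+\eta I)\le I_*(P)+3\eta I\le(1-\varepsilon/2)(1-\eta)I.
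$$
Theorem 3.2, with a larger $B$, now applies conditionally on the first round. □

## Appendix D Proof of Theorem 3.3

Choose $\rho\in(0,1)$ so that $I/\rho^2$ is still below the relevant threshold. Fix $\rho<\rho_1<\rho_2<\rho_3<1$ and $t>0$ with $\rho_3^2(1+t^2)<1$. Let $M\in\mathbb N$.

*Step 1: directions of perturbation.* We construct $C^\infty$ functions $\varphi_{1:M}$ with disjoint compact supports in $\{v>0\}$ such that $\int\varphi_m\pi=0$ and $\int\varphi_m^2\pi=1$. We also require that $\Psi=\sum_m\varphi_m^2/v$, taken to be 0 off the supports, satisfy
$$
I\int q\Psi\le\rho^2M\ \text{ in case (a)},\qquad I\sup\Psi\le\rho^2M\ \text{ in case (b)}. \tag{10}
$$

In case (a), take the supports inside the nonempty relatively open set $\{\pi v/q>I/\rho^2\}$. Then $\int q\varphi_m^2/v\le\rho^2/I$ for each $m$.

In case (b), cut $\Theta$ along the first coordinate $\theta(1)$ into $M$ slabs, on each of which $\pi v$ integrates to $I_*/M$. In the interior of a slab choose a smooth $\xi\ge0$, compactly supported in $\{v>0\}$, with $\xi^2\le v$ and $\int\xi^2\pi>I/(\rho^2M)$. This is possible because $v$ is continuous. Multiply $\xi$ by $\tanh(L(\theta(1)-b))$, where $b\in[0,1]$ is chosen by the intermediate value theorem to make the $\pi$-mean zero. For large $L$ the strict integral inequality is preserved. Normalizing gives $\varphi_m$ with $\varphi_m^2\le\rho^2Mv/I$.

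*Step 2: perturbed targets.* For $\theta$ in the supports, let
$$
\psi_\theta(h)=g(\theta)\,\frac{(h\wedge L')-E_\theta(H\wedge L')}{\operatorname{Cov}_\theta(H,H\wedge L')}.
$$
Since $r>2$, both this covariance and $\operatorname{Var}_\theta(H\wedge L')$ converge uniformly to $g^2v$ as $L'\to\infty$. Also, $v$ is bounded away from 0 on the supports. Thus for a large fixed $L'$, the function $\psi$ is bounded and
$$
E_\theta\psi_\theta=0,\qquad E_\theta[H\psi_\theta]=g(\theta),\qquad E_\theta\psi_\theta^2\le(\rho_1/\rho)^2/v(\theta).
$$
For $\sigma\in\{-1,1\}^M$ and $\theta$ in the support of $\varphi_m$, set
$$
P^\sigma_\theta(dh)=(1+\sigma_mu)P_\theta(dh),\qquad u=tJ^{-1/2}\varphi_m(\theta)\psi_\theta(h).
$$
Elsewhere set $P_\theta^\sigma=P_\theta$. The corresponding posterior is $\pi_\sigma=\pi\,(1+tJ^{-1/2}\sum_m\sigma_m\varphi_m)$. For fixed $M$, $u\to0$ uniformly as $J\to\infty$. The inequalities defining $\mathcal M$ are strict, so $P^\sigma\in\mathcal M$ for large $J$.

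*Step 3: what the tries reveal.* Let $\sigma$ be uniform and run $\mathcal S_J$ on $P^\sigma$. Let $\mathcal F_i$ be generated by all the auxiliary randomness and the first $i$ tries, so that $\theta^i$ is $\mathcal F_{i-1}$-measurable. Put $n=\lfloor IJ\rfloor$ and $X_i=E[\sigma|\mathcal F_i]$. The likelihood factorizes over $m$, so the signs are independent given $\mathcal F_i$.

A try changes at most one coordinate of the martingale $X$. If that coordinate equals $x$, then $H$ has conditional law $(1+xu)P_\theta$, and the change is $u(1-x^2)/(1+xu)$. Hence
$$
E\big[|X_i-X_{i-1}|^2\,\big|\,\mathcal F_{i-1}\big]\le(1+o(1))(\rho_1/\rho)^2t^2\,\Psi(\theta^i)/J.
$$
Let $V$ be the sum of the left-hand sides over $i\le n$. By (10), and the law of large numbers in case (a), $V\le\rho_1^2t^2M+o_P(1)$.

The variable $|X_n|^2-V$ is the sum of the conditionally centered increments of $|X_i|^2$. Since only one coordinate moves and it stays in $[-1,1]$, we have $\big||X_i|^2-|X_{i-1}|^2\big|\le2|X_i-X_{i-1}|$. So this sum has variance at most $4E|X_n|^2\le4M$. Chebyshev's inequality gives
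$$
\limsup_J\Pr\{|X_n|>\rho_2t\sqrt M\}\le C/M, \tag{11}
$$
with $C$ independent of $M$.

*Step 4: a test.* For $\theta_{1:J}\in\Theta^J$ define
$$
Y_m=J^{-1/2}\sum_j\varphi_m(\theta_j),\qquad \mathcal E_\sigma=\{\sigma\cdot Y>\rho_3t\sqrt M\,|Y|\}.
$$
For the output of the sampler, $Y$ is $\mathcal F_n$-measurable. When $Y\ne0$, the variable $\sigma\cdot Y/|Y|$ has conditional mean at most $|X_n|$ and conditional variance at most 1. By (11) and Chebyshev's inequality, the probability of $\mathcal E_\sigma$, averaged over $\sigma$, has limit superior at most $C/M$.

Under $\pi_\sigma^{\otimes J}$, on the other hand, $Y$ converges in law to $N(t\sigma,\mathrm{Id})$. Under this limit the probability of $\mathcal E_\sigma$ does not depend on $\sigma$. It tends to 1 as $M\to\infty$, because $\sigma\cdot Y/M\to t$ and $|Y|^2/M\to1+t^2$ in probability. Therefore
$$
\lim_{M\to\infty}\ \liminf_{J\to\infty}\ \max_\sigma\Delta(\mathcal S_J,P^\sigma)=1.
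$$
Letting $M$ increase sufficiently slowly with $J$ gives the required sequence $P^J$. □

## Appendix E Proof of Theorem 3.4

We hide a small oscillation of $g$ in rare large values of $H$. For constants $\Lambda\ge1$ and $c_0\le1/2$ to be chosen, set in this appendix
$$
\delta=J^{-1/(2\beta)},\qquad D=\lceil\delta^{-1/s}\rceil^d,\qquad \tau=\Lambda\delta^{-1/(r-1)},\qquad a=c_0(\delta\wedge J^{-1/2}).
$$
Then $D\tau^2\ge\Lambda^2J$, $D\to\infty$, and $J/D\to\infty$. Use the cells and maps $u_A$ of Section 3. Fix a nonzero smooth $\varphi$, compactly supported in $(0,1)^d$, with $|\varphi|\le1$. Choose it to be odd under reflection of the first coordinate about $1/2$ and nonnegative on the right half.

For signs $\sigma=(\sigma_A)$ and $\theta\in A$, let
$$
H=\begin{cases}1+\tau&\text{with probability }(a/\tau)\,(1+\sigma_A\varphi(u_A\theta)),\\ 1&\text{otherwise.}\end{cases}
$$
On $A$ we have $g=1+a+a\sigma_A\varphi\circ u_A$. Thus
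$$
\|g-1\|_{C^s}\le Cc_0,\qquad E_\theta H^r\le1+Cc_0\Lambda^{r-1},\qquad v\le2a\tau\to0.
$$
Given $\Lambda$, all these targets lie in $\mathcal M$ if $c_0$ is small.

For a sample $\theta_{1:J}$, let $\hat\sigma_A$ be $+1$ or $-1$ according as the right or left half of $A$ contains more points. Break ties by independent fair coins. Put $\omega=D^{-1/2}$ and $U=\omega\sum_A\sigma_A\hat\sigma_A$. If the signs $\sigma_A\hat\sigma_A$ are conditionally independent with means $x_A$, then the conditional mean of $\sin U$ is
$$
\operatorname{Im}\prod_A(\cos\omega+\mathrm ix_A\sin\omega). \tag{12}
$$

*Step 1: i.i.d. draws.* Fix $\sigma$ and condition on the cell counts $n_A$, each of which is $\mathrm{Binomial}(J,1/D)$. The signs $\sigma_A\hat\sigma_A$ are then independent. Each is the majority of $n_A$ independent signs with mean $b=a\int|\varphi|/(1+a)$.

For $n=2j+1$ signs, the mean of the majority has derivative $n\binom{2j}j4^{-j}(1-b^2)^j$ in $b$. For $2j+2$ signs the mean is the same as for $2j+1$. Since $n_Ab^2\le c_0^2$, it follows that $x_A\asymp a\sqrt{n_A}$.

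The product in (12) has modulus at least $\cos^D\omega\ge1/2$. Its argument is
$$
\sum_A\arctan(x_A\tan\omega)\asymp a\omega\sum_A\sqrt{n_A}\le a\sqrt J\le c_0.
$$
For small $c_0$ the argument therefore lies in $[0,1]$. Also, $E\sqrt{n_A}\ge\frac12\sqrt{J/D}$ for large $J$. Hence, under i.i.d. sampling,
$$
E\sin U\ge c_1a\sqrt J, \tag{13}
$$
where $c_1>0$ does not depend on $\Lambda$ or $c_0$.

*Step 2: the output of a sampler.* Let $\sigma$ be uniform. Given the tries, the auxiliary randomness, and the tie-breaking coins, the $\hat\sigma_A$ are fixed and the $\sigma_A$ are independent. Thus (12) applies again, and its absolute value is at most $\omega\sum_A|x_A|$. Here $E|x_A|$ is the total variation distance between the laws of the conditioning variables under $\sigma_A=1$ and $\sigma_A=-1$.

Couple these two runs using the same remaining signs and the same randomness. They can first differ only at a try in $A$, and they do so with probability at most $2a/\tau$ per such try. Hence $E|x_A|\le(2a/\tau)EN_A$, where $N_A$ is the number of tries in $A$. Summing over the cells gives
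$$
|E\sin U|\le\frac{2aIJ}{\tau\sqrt D}\le\frac{2I}\Lambda\,a\sqrt J. \tag{14}
$$

Choose $\Lambda=\max\{1,4I/c_1\}$, and then choose $c_0$ small. Since $|\sin U|\le1$, (13) and (14) imply that for some $\sigma$ the error is at least
$$
\frac{c_1}4a\sqrt J=\frac{c_0c_1}4\big(1\wedge J^{-(1-\beta)/(2\beta)}\big).\qquad\square
$$
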